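# The Cost of Refuting Singular Witnesses for SNS Sign Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A square sign pattern is sign-nonsingular (SNS) if no real matrix with these signs is singular. Jiang, Gao and Cai compute a checkable singular witness for every non-SNS pattern. They deduce a polynomial-time satisfiability test for complement-invariant clause-sets of maximal reduced deficiency zero. We determine the cost of certifying that such a clause-set is unsatisfiable. For $n$ variables, the worst-case refutation size is $2^{\Theta(\sqrt n)}$, both in resolution and in polynomial calculus resolution over any field. It is $2^{n^{\Theta(1/d)}}$ in Frege systems of any sufficiently large fixed depth $d$. It is polynomial in unrestricted Frege systems, and already in cutting planes with variables for pairwise parities. One explicit family of SNS patterns, with at most four nonzero entries in each row and column, gives all the lower bounds.

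**Keywords:** sign-nonsingular matrix; deficiency; resolution; polynomial calculus; bounded-depth Frege

## 1. Introduction

For a pattern $A\in\{-1,0,+1\}^{r\times n}$ without zero rows, let $\mathcal Q(A)$ be the set of real matrices with the same signs. A square pattern is *sign-nonsingular* (SNS) when $\mathcal Q(A)$ has no singular member. Let $F(A)$ consist of the two clauses
$$
\bigvee_{A_{ij}=+1}x_j\ \vee\bigvee_{A_{ij}=-1}\bar x_j,
\qquad
\bigvee_{A_{ij}=+1}\bar x_j\ \vee\bigvee_{A_{ij}=-1}x_j
$$
for each row $i$. Reading $+1$ as true, a vector $z\in\{\pm1\}^n$ satisfies both clauses exactly when the products $A_{ij}z_j$ take both signs. Magnitudes can then be chosen so that the row sums to zero. Hence $z$ satisfies $F(A)$ if and only if $Bz=0$ for some $B\in\mathcal Q(A)$. In particular, $F(A)$ is unsatisfiable when $A$ is SNS. For fully indecomposable $A$, the converse also holds.

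Call $F(A)$ a *deficiency-zero formula* if the bipartite support graph of $A$ has a matching that covers every row. By Hall's theorem, these are the complement-invariant clause-sets of maximal reduced deficiency zero studied in [4, 5].

SNS patterns are recognizable in polynomial time [2, 3]. Jiang, Gao and Cai [1] strengthened recognition by producing, for each non-SNS pattern, an integer pair $(B,z)$ that can be checked by multiplication. Their Corollary 10 decides deficiency-zero formulas in polynomial time. The answers "SNS" and "unsatisfiable", however, come without a comparable certificate.

The natural improvement would be to return a resolution refutation in that case. This is possible for ordinary clause-sets of bounded maximal deficiency [6]. We show that it is impossible here, even with considerably stronger proofs.

Our hard pattern is a signed square grid with one extra row. Its grid clauses are satisfied by the signs of any phase that varies slowly and does not decrease along the boundary. A placement of too many pigeons into holes would define such a phase, with each sign depending on only a constant number of pigeon variables.

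**Theorem 1.** *For every even $N\ge2$ there is an explicit SNS pattern $K_N$ of order $n=N^2/2+N+1$, with at most four nonzero entries in each row and column, such that, as $N\to\infty$:*

*(a) every refutation of $F(K_N)$ in resolution, or in polynomial calculus resolution over any field, has size $2^{\Omega(\sqrt n)}$;*

*(b) for each fixed $d$, every depth-$d$ Frege refutation of $F(K_N)$ has size $2^{n^{\Omega(1/d)}}$.*

No deficiency-zero formula is substantially harder.

**Theorem 2.** *Every unsatisfiable deficiency-zero formula in $n$ variables has:*

*(a) refutations of size $2^{O(\sqrt n)}$ in resolution and in polynomial calculus resolution;*

*(b) a refutation of length $O(n^7)$ in cutting planes with variables for pairwise parities;*

*(c) a Frege refutation of polynomial size and, for each sufficiently large fixed $d$, a depth-$d$ Frege refutation of size $2^{n^{O(1/d)}}$.*

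The lower bounds are unconditional, and the upper bounds assume neither planarity nor sparsity.

## 2. Relation to previous work

The correspondence between square not-all-equal formulas, even directed cycles and SNS patterns is due to Seymour [7] and Kullmann [5]; see [8] for the matrix theory. We know of no earlier superpolynomial refutation lower bound for this class. The usual translation into complement-invariant form adds one common variable to every clause. It gives a deficiency-zero formula only from clause-sets of maximal deficiency at most one, and those have short resolution refutations [6].

The closest lower bounds concern other planar principles. Dantchev and Riis [9] proved tight exponential resolution bounds for the mutilated chessboard. Buss [10] reduced the pigeonhole principle to planar $st$-connectivity, obtaining bounded-depth lower bounds, and also gave polynomial-size Frege proofs. Itsykson, Malova, Oparin and Sokolov [11] determined the tree-like resolution complexity of Sperner's lemma and of a principle about slowly turning arrows.

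We follow Buss in reducing from the pigeonhole principle, whose hardness we take from [12–14]. Our grid matrix is a Kasteleyn matrix [15], in the form used for the discrete Cauchy–Riemann equations [16]. The new step is a local reduction that needs only one not-all-equal constraint per variable. It also permits arbitrary values at well-separated variables, which makes the random restriction method [17] applicable.

For the upper bounds we use the structure theorem of [2, 3] and the standard tight-cut contractions, as in [2, 18]. We show that both decompositions can be carried out inside a refutation at polynomial cost. The planar pieces are handled by variable elimination along a path decomposition (compare [19]) and by the classical count of sign changes with Euler's formula (see [20]).

## 3. Patterns and proofs

### 3.1. Terms and normalization

A square pattern is SNS exactly when its nonzero determinant terms exist and agree in sign [8]. We call this the *term criterion*. The pattern is *fully indecomposable* if its support graph is connected and every edge lies in a perfect matching.

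Negating a row leaves $F(A)$ unchanged, and negating a column only renames literals. Given a matching that covers the rows, we may therefore assume $A_{ii}=+1$ for $i\le r$. Draw an arc $i\to j$ whenever $i\ne j$ and $A_{ij}\ne0$. A square pattern is then fully indecomposable exactly when this digraph is strongly connected. By [1, Proposition 2 and Lemma 4], it is SNS exactly when
$$
\prod_{(i,j)\in\gamma}(-A_{ij})=-1\quad\text{for every directed cycle }\gamma. \tag{1}
$$
The next lemma records two known facts [5, 7, 8].

**Lemma 3.** *(a) If $F(A)$ is an unsatisfiable deficiency-zero formula, then $F(A)\supseteq F(A')$ for a fully indecomposable SNS submatrix $A'$. If $A$ is fully indecomposable, then $A'=A$.*

*(b) Two fully indecomposable SNS patterns with the same support differ by negations of rows and columns.*

*Proof.* (a) Row $i$ is satisfied as soon as $x_i=-A_{ij}x_j$ for one arc $i\to j$. Consider the strong components with no outgoing arcs. Each is either an unmatched column or the index set of a fully indecomposable submatrix $A'$ with $F(A')\subseteq F(A)$.

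Suppose none of these submatrices is SNS. Each then contains a cycle violating (1), along which the equations $x_i=-A_{ij}x_j$ have a solution. Fix these solutions and give the unmatched columns arbitrary values. Assign the remaining indices in order of their distance to the assigned set, using for each an arc to a closer index. This satisfies $F(A)$, a contradiction.

(b) Normalize both patterns using the same matching. By (1), their entrywise product has product $+1$ along every closed directed walk. By strong connectivity, its value on each arc $i\to j$ is $\varepsilon_i\varepsilon_j$ for suitable signs $\varepsilon_i$. ∎

### 3.2. Proof systems

*Resolution* includes weakening, and its size, or length, is the number of inference steps.

*Polynomial calculus resolution* (PCR) works with multilinear polynomials in $0/1$ variables $x,\bar x$. Its axioms are $x+\bar x-1$ and one monomial per clause. Its rules are linear combination and multiplication by a variable, and a refutation derives $1$. Size counts monomials. A resolution refutation of length $L\geq 1$ gives a PCR refutation of size $O(nL)$.

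*Frege* proofs use the connectives $\wedge,\vee,\neg$, and size counts symbols. Depth counts alternations of connectives.

*Cutting planes* starts from the clauses, written as linear inequalities, and the bounds $0\le x\le1$. One step forms a nonnegative integer combination of available inequalities, divides by a common divisor of the variable coefficients, and rounds the constant. A refutation derives $0\ge1$, and length counts steps. The system $\mathrm{CP}^\oplus$ has in addition a variable $x_{jk}$ for each pair of original variables, with the four clauses defining $x_{jk}=x_j\oplus x_k$. Each resolution step can be simulated by one step of $\mathrm{CP}^\oplus$.

### 3.3. The black boxes

A *brace* is a connected bipartite graph in which every matching of size at most two extends to a perfect matching. A square pattern of order $n\ge3$ has a brace as its support graph exactly when it has no $p\times q$ zero submatrix with $p,q\ge1$ and $p+q=n-1$ [2, 3.1].

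Suppose $G_1$ and $G_2$ intersect exactly in a 4-cycle, and deleting its vertices from either graph leaves a nonempty graph with a perfect matching. A *4-sum* of $G_1$ and $G_2$ is their union with any subset of the edges of that cycle removed.

**Theorem 4 (Structure).** *(a) [15] Every 2-connected plane bipartite graph with a perfect matching has a signing in which each bounded face with $2k$ edges has sign product $(-1)^{k-1}$. Every such signing is an SNS pattern.*

*(b) [2, 1.3] A brace that supports an SNS pattern is the Heawood graph or is obtained from planar braces by repeated 4-sums.*

Let $\Gamma$ be a bipartite graph with $M$ pigeons and $m<M$ holes. The formula $\mathrm{PHP}(\Gamma)$ has a variable $y_{ij}$ for each edge. Pigeon $i$ has the clause $\bigvee_j y_{ij}$, and hole $j$ has the clauses $\bar y_{ij}\vee\bar y_{i'j}$ for $i\ne i'$.

**Theorem 5 (Pigeonhole bounds).** *(a) [12, 13] Fix $\Delta$ and $\varepsilon>0$. Suppose $\Gamma$ has maximum degree at most $\Delta$, and for every set $U$ of at most $\varepsilon M$ pigeons, at least $|U|$ holes have exactly one neighbour in $U$. Then PCR refutations of $\mathrm{PHP}(\Gamma)$ have degree $\Omega(M)$ over every field.*

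*(b) [14] Let $\Gamma$ be the $k\times k$ grid, with $k$ odd and the larger colour class as pigeons. For each fixed $d$, depth-$d$ Frege refutations of $\mathrm{PHP}(\Gamma)$ have size $2^{k^{\Omega(1/d)}}$.*

The results in [13, 14] hold even with additional axioms, which we do not need.

## 4. Constructing a hard SNS pattern

Let $N$ be even. Call a point of $\{0,\ldots,N\}^2$ *even* if both coordinates are even, *odd* if both are odd, and *mixed* otherwise. The even and odd points index the $n=N^2/2+N+1$ columns of $K_N$. All distances below are $\ell_1$ distances.

For each mixed point $r$, choose a unit coordinate direction $e$ such that $r\pm e$ are even points. If $r$ is on the boundary, let $e$ point counterclockwise along it. Let $e'$ be $e$ turned counterclockwise through a right angle. The *grid row* $r$ has entries
$$
+1\ \text{ at }r+e\text{ and }r+e',\qquad -1\ \text{ at }r-e\text{ and }r-e'.
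$$
For a boundary row, $r-e'$ is outside the square and is omitted. This gives $n-1$ rows. The last row has entries $+1$ at the two corners $o=(0,0)$ and $o'=(N,N)$.

**Lemma 6.** *The pattern $K_N$ is SNS.*

*Proof.* The support graph of the grid rows is the square grid. Each unit square has vertices $p,\ p+e,\ p+e+e',\ p+e'$ for an even point $p$ and a direction $e$. Up to negation of rows, the entries in columns $p$ and $p+e+e'$ are $(-,+)$ in row $p+e$ and $(-,-)$ in row $p+e'$. Thus every unit square has sign product $-1$.

The grid with a corner removed is 2-connected. It has a perfect matching: pair the rest of that corner's horizontal line horizontally, and pair all other points vertically. By Theorem 4(a), the grid rows form an SNS pattern after deleting either column $o$ or column $o'$.

Consequently, every realization of the grid rows has a one-dimensional kernel, spanned by a vector $z$ with $z_o=1$ and $z_{o'}\ne0$. This vector depends continuously on the realization, and the set of realizations is convex. When all magnitudes are one, $z$ equals $1$ at even points and $0$ at odd points. Hence $z_{o'}>0$ always, and no realization of the last row annihilates $z$. ∎

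**Lemma 7 (Local reduction).** *Let $\Gamma$ have $M$ pigeons, $m<M$ holes and maximum degree at most $\Delta$. Suppose $N\ge32(\Delta+5)M$, and put $R=N/(M-m)$. Let $Z$ be a set of columns at pairwise distance at least $2R$, with $o,o'\in Z$. Let $\alpha:Z\to\{\pm1\}$ satisfy $\alpha(o)=-\alpha(o')$.*

*Then each variable $x_c$ can be replaced by a Boolean function of at most $4\Delta$ variables $y_{ij}$ so that:*

*(i) $x_c$ becomes the constant $\alpha(c)$ for every $c\in Z$;*

*(ii) each clause of $F(K_N)$ becomes a consequence of the clauses of at most two vertices of $\Gamma$.*

*Proof.* We construct a real function $\theta$ on $[0,N]^2$, depending on the $0/1$ assignment $y$, and read the variables from its fractional part.

*Step 1: a height function.* Let $\phi(u)=\min\{1,\max\{0,u\}\}$. On $[0,M]^2$ define
$$
h(s,t)=\sum_{ij\in E(\Gamma)}y_{ij}\,\phi(t-i+1)\,\phi(s-j+1).
$$
For every $y$, this function is $\Delta$-Lipschitz. A summand is an integer unless $i=\lceil t\rceil$ or $j=\lceil s\rceil$. Thus $h(s,t)\bmod1$ depends on at most $2\Delta$ variables.

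Traverse the $4M$ unit segments of the boundary counterclockwise. On the right side, segment $i$ has slope $\sum_jy_{ij}$. On the top side, segment $j\le m$ has slope $-\sum_iy_{ij}$. All other slopes vanish. Define $a=1$, $a=-1$ and $a=0$ on these three kinds of segments, respectively. On each segment, the clauses of at most one vertex of $\Gamma$ imply that the slope of $h$ is at least $a$.

*Step 2: spreading the excess.* The mean of $a$ over the boundary is $\mu=(M-m)/(4M)$. There is therefore a continuous function $\beta$ on the boundary, independent of $y$, with slope $\mu-a$. These slopes have absolute value less than $2$, and distance along the boundary is at most twice the $\ell_1$ distance. So $\beta$ is 4-Lipschitz. Extend it to the square, with the same constant, by taking the minimum of $\beta(v)+4\|u-v\|_1$ over boundary points $v$. Put
$$
\theta_0(u)=4\,(h+\beta)(Mu/N),\qquad u\in[0,N]^2 .
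$$
On each rescaled boundary segment, the corresponding clauses imply that $\theta_0$ has slope at least $4\mu M/N=1/R$.

*Step 3: prescribing values.* Let $\chi(t)=+1$ if $t\bmod1\in[0,\tfrac12)$, and $\chi(t)=-1$ otherwise. Put $\omega_c=0$ for even $c$ and $\omega_c=\tfrac14$ for odd $c$. For $c\in Z$, choose $\delta_c\in[0,1)$ so that $\theta_0(c)+\delta_c-\omega_c$ is congruent modulo $1$ to $0$ if $\alpha(c)=+1$, and to $\tfrac12$ otherwise. Define
$$
\theta(u)=\theta_0(u)+\sum_{c\in Z}\delta_c\max\Bigl\{0,\,1-\frac{\|u-c\|_1}{R}\Bigr\},
$$
and substitute $x_c=\chi(\theta(c)-\omega_c)$ for every column $c$.

At each point, at most one summand is nonzero. This gives (i). Each $\delta_c$ depends on at most $2\Delta$ variables, so each $x_c$ depends on at most $4\Delta$. The sum equals the maximum of its summands and is therefore $(1/R)$-Lipschitz. Since $1/R\le M/N$, the Lipschitz constant of $\theta$ is at most
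$$
(4\Delta+17)M/N<\tfrac18 .
$$
The columns of a grid row are at mutual distance two. Their $\theta$-values thus lie in an interval of length less than $\tfrac14$.

*Step 4: checking the rows.* The last row is satisfied by (i).

Consider an interior row $r$. If $x_{r+e}\ne x_{r-e}$, its interval meets $\tfrac12\mathbb Z$. If $x_{r+e'}\ne x_{r-e'}$, its interval meets $\tfrac14+\tfrac12\mathbb Z$. The interval is too short for both. Hence two variables with opposite coefficients agree, and the row is satisfied for every $y$.

Finally, consider a boundary row $r$. The path from $r-e$ to $r+e$ is covered by at most two rescaled segments. Assume their clauses. Along this path $\theta_0$ increases by at least $2/R$, so $\theta(r-e)\le\theta(r+e)$. If $x_{r-e}=x_{r+e}$, the row is satisfied. Otherwise there is $t\in\tfrac12\mathbb Z$ with
$$
\theta(r-e)<t\le\theta(r+e),
$$
and $x_{r+e}=\chi(t)$. Moreover $\theta(r+e')-\tfrac14\in(t-\tfrac12,t)$, so $x_{r+e'}=-\chi(t)$. Both variables have coefficient $+1$, and the row is again satisfied. This proves (ii). ∎

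### 4.1. A worked example

For $N=2$, list the corners counterclockwise from $o$, followed by the centre. Then
$$
K_2=\begin{pmatrix}
-&+&0&0&+\\
0&-&+&0&+\\
0&0&-&+&+\\
+&0&0&-&+\\
+&0&+&0&0
\end{pmatrix}.
$$
By complement invariance, assume the centre has value $+1$. The first four rows forbid a change from $-1$ to $+1$ along the boundary. The last row makes two corners differ, which forces such a change. For large $N$, no single centre variable is available, and Lemma 7 shows that reaching the contradiction is at least as hard as counting pigeons.

## 5. Proof of the lower bounds

*Proof of Theorem 1(a).* It suffices to treat PCR.

Let $M=\lfloor N/800\rfloor$, and join each pigeon to five random holes out of $\lfloor M/4\rfloor$. By the standard expansion estimate, there is a constant $\varepsilon>0$ such that, for large $M$, some outcome gives every set $U$ of at most $\varepsilon M$ pigeons at least $3|U|$ neighbours. At least $2\cdot3|U|-5|U|=|U|$ of these have exactly one neighbour in $U$.

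Split each hole into as few holes of degree at most $20$ as possible. This preserves the last property and adds at most $M/4$ holes. The resulting graph $\Gamma$ satisfies Theorem 5(a) and Lemma 7 with $\Delta=20$ and $m\le M/2$. In particular, $2R$ is at most an absolute constant $\ell$. Let the constant $b$ bound the number of columns within distance $2\ell$ of any point.

Mark each column with probability $\tfrac12$ and give it a uniform sign, all independently. Let $Z$ consist of $o$, $o'$ and the marked columns that are at distance greater than $\ell$ from $o$, $o'$ and every other marked column. Put $\alpha(o)=+1$ and $\alpha(o')=-1$, and use the random signs on the rest of $Z$.

Consider a monomial involving at least $w$ columns. Greedily select at least $w/b-2$ of them at distance greater than $2\ell$ from one another and from $o,o'$. With probability at least $2^{-b-1}$, a selected column lies in $Z$ and receives a value that makes the monomial zero. These events depend on disjoint balls and are independent. The monomial therefore survives with probability at most
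$$
\exp\bigl(-2^{-b-1}(w/b-2)\bigr).
$$
Given a refutation of size $S$, a union bound supplies $Z$ and $\alpha$ for which every surviving monomial involves $O(\log S)$ columns.

Apply the substitution of Lemma 7, representing Boolean functions by multilinear polynomials. Every line now has degree $O(\log S)$. Multiplication by a variable becomes multiplication by a polynomial of degree at most $4\Delta$, which can be simulated with that additive increase in degree. The axioms $x+\bar x-1$ become zero. Each clause axiom becomes a consequence of pigeonhole clauses, with at most $18\Delta$ variables involved altogether. By implicational completeness, it has a derivation of degree $O(\Delta)$.

We have refuted $\mathrm{PHP}(\Gamma)$ in degree $O(\log S)$. Theorem 5(a) gives $\log S=\Omega(M)=\Omega(\sqrt n)$. ∎

*Proof of Theorem 1(b).* Let $\Gamma$ be the $k\times k$ grid, so that $M=(k^2+1)/2$, $m=M-1$ and $\Delta=4$. Choose the largest odd $k$ with $288M\le N$. Then $k=\Theta(n^{1/4})$ and $R=N$, and Lemma 7 applies with $Z=\{o,o'\}$.

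Substitute formulas of constant size for the variables of a depth-$d$ refutation of size $S$. Each substituted clause has a derivation of constant size from $\mathrm{PHP}(\Gamma)$. The result is a refutation of $\mathrm{PHP}(\Gamma)$ of depth $d+O(1)$ and size $O(S)$. Now apply Theorem 5(b). ∎

## 6. Decomposition and proof of the upper bounds

**Lemma 8 (Planar pieces).** *Let $A$ be an SNS pattern of order $n$ whose support graph is a planar brace. Then $F(A)$ has a resolution refutation of length $2^{O(\sqrt n)}$ and a $\mathrm{CP}^\oplus$ refutation of length $O(n^2)$.*

*Proof.* Assume $n\ge3$. The support graph has a path decomposition whose bags have size at most $k=O(\sqrt n)$ [21]. Process the bags in order. At the last bag containing a column, eliminate its variable: form all non-tautological resolvents on it, and discard the clauses containing it. This eventually derives the empty clause.

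A resolvent formed at a bag contains only variables in that bag and variables not yet seen. Its unseen part is the union of the unseen parts of the input clauses used to derive it. Each such input clause has already been resolved on a variable eliminated at this bag or earlier. If it also has an unseen variable, its row belongs to the current bag. The resolvent is therefore determined by one of three choices for each column in the bag and one of four choices for each row. At most $n4^k$ distinct resolvents are formed.

For $\mathrm{CP}^\oplus$, note that the graph is 2-connected. By Lemma 3(b), we may assume the signing of Theorem 4(a). A *corner* is the angle between consecutive edges at a row vertex. If there are $E$ edges, there are $E$ corners, each lying in one face. For a corner $\kappa$ between entries $(i,j)$ and $(i,j')$, let $w_\kappa$ be the parity literal expressing $A_{ij}x_j=A_{ij'}x_{j'}$.

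Fix a row of degree $t\ge2$ and one of its corners $\kappa$. List the literals of one of its clauses as $l_1,\ldots,l_t$, in cyclic order starting after $\kappa$. The definitions contain a clause $\bar w\vee\bar l_i\vee l_{i+1}$ for the corner between $l_i$ and $l_{i+1}$. Resolving with these in turn gives $l_t\vee\bigvee_{\kappa'\ne\kappa}\bar w_{\kappa'}$. The complementary row clause gives the same with $\bar l_t$. Hence we derive $\sum_{\kappa'\ne\kappa}(1-w_{\kappa'})\ge1$. Summing over $\kappa$, dividing by $t-1$ and rounding yields
$$
\sum_{\kappa\text{ at the row}}(1-w_\kappa)\ge2. \tag{2}
$$

Around a bounded face with $2t$ edges, the signs $A_{ij}x_j$ have product $(-1)^{t-1}$. They cannot disagree at all $t$ corners. Thus
$$
\sum_{\kappa\text{ in the face}}w_\kappa\ge1. \tag{3}
$$
For $t=2$ this holds identically. Otherwise it follows in $O(t)$ resolution steps by propagating each value of one variable around the face.

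There are $n$ rows and $E-2n+1$ bounded faces. Add all inequalities (2) and (3), together with $w_\kappa\ge0$ for the outer corners. The result is $E\ge E+1$. Since $E=O(n)$, the total length is $O(n^2)$. ∎

The next three lemmas apply to resolution and to $\mathrm{CP}^\oplus$. For either system, let $\lambda(n)\ge1$ be a nondecreasing bound from Lemma 8. Enlarge it by a constant to cover the Heawood graph and all SNS patterns of order at most two. Write $F|_\rho$ for the restriction of $F$ by a partial assignment $\rho$.

**Lemma 9 (Deriving a clause).** *Let $\rho$ assign exactly the variables of a clause $C$ and falsify $C$. Suppose the variables of $F'$ are among those of $F$, that $F'|_\rho\subseteq F|_\rho$, and that $F'$ has a refutation of length $L$. Then $C$ is derivable from $F$ in at most $L+1$ steps.*

*Proof.* Restrict the refutation by $\rho$. This gives a refutation of length at most $L$ from $F|_\rho$ and, in $\mathrm{CP}^\oplus$, the restricted parity definitions. Restore the literals deleted from these axioms; all belong to $C$.

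In resolution we obtain a subclause of $C$, which we weaken. In $\mathrm{CP}^\oplus$, each line gains a nonnegative integer combination of the literals of $C$ on its left side. Before each division, add bounds $l\ge0$ to make their coefficients divisible. The last line is $\sum_{l\in C}\nu_l\,l\ge1$. Raise the coefficients to a common positive value, divide and round. ∎

**Lemma 10 (Braces).** *If $A$ is an SNS pattern of order $n$ whose support graph is a brace, then $F(A)$ has a refutation of length less than $n^3(\lambda(n)+1)$.*

*Proof.* By Theorem 4(b), we may assume the graph is built from planar braces by 4-sums. Every graph in this construction has a perfect matching. We prove by induction that one built from $t$ pieces supports some SNS pattern with a refutation of length at most $t^3(\lambda(n)+1)-1$. Since $t\le n$, Lemma 3(b) then gives the result. For $t=1$, use Theorem 4(a) and Lemma 8.

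Let $A_1,A_2$ be the patterns for two summands with $t_1\le t_2$ pieces. By the term criterion, their $2\times2$ submatrices on the common cycle are SNS, so each has sign product $-1$. Negate rows and columns to make them equal. A realization of the union has the form
$$
\begin{pmatrix}P_1&0&U_1\\0&P_2&U_2\\V_1&V_2&H\end{pmatrix}.
$$
The term criterion for $A_i$ shows that the pattern of $P_i$ is SNS. The same holds for $P_i$ bordered by any one shared row $a$ and shared column $b$. Put $S_i=-V_iP_i^{-1}U_i$. Then $c+(S_i)_{ab}\ne0$ for every $c$ with the sign of $H_{ab}$, so $(S_i)_{ab}$ is zero or has that sign.

The Schur complement $H+S_1+S_2$ thus has the pattern of $H$ and is nonsingular. Hence the union is SNS. So is the pattern $A$ left after the prescribed edges are deleted, since it retains a perfect matching.

Only the four clauses of the shared rows can belong to $F(A_2)\setminus F(A)$. Let $C$ be one of them, and let $\rho$ falsify it. The four shared-row clauses of $F(A_1)$ contain the four different pairs of literals on the shared variables. Three are therefore satisfied by $\rho$. The fourth has the same restriction as the corresponding clause of $F(A)$. Consequently $F(A_1)|_\rho\subseteq F(A)|_\rho$.

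Derive these four clauses by Lemma 9, and then refute $F(A_2)$. The length is at most
$$
(4t_1^3+t_2^3)(\lambda(n)+1)-1\le(t_1+t_2)^3(\lambda(n)+1)-1. \qquad∎
$$

**Lemma 11 (Tight cuts).** *Let $A$ be a fully indecomposable SNS pattern of order $n\ge3$ whose support graph is not a brace. In $O(n^4\lambda(n))$ steps one can derive from $F(A)$ all clauses of $F(A')$, for an SNS pattern $A'$ of smaller order.*

*Proof.* Choose a $p\times q$ zero submatrix with $p,q\ge1$ and $p+q=n-1$, minimizing $\min\{p,q\}$. Write
$$
A=\begin{pmatrix}P&0\\W&U\end{pmatrix},
$$
where $P$ is $p\times(p+1)$ and $U$ is $(q+1)\times q$.

Every nonzero determinant term uses exactly one entry $W_{ij}$. Up to a fixed sign, its sign is $(-1)^{i+j}W_{ij}\tau\tau'$. Here $\tau$ is the sign of a term of $P$ without column $j$, and $\tau'$ is the sign of a term of $U$ without row $i$. Every nonzero $W_{ij}$ occurs in a term, and all terms agree. Hence $\tau=\tau_j$ depends only on $j$, and $\tau'=\tau'_i$ depends only on $i$.

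Put $t_j=(-1)^j\tau_j$ for the nonzero columns of $W$, and $s_i=\pm(-1)^i\tau'_i$ for its nonzero rows. Set all other coordinates to zero. For a suitable common choice of sign, every nonzero $W_{ij}$ equals $s_it_j$. Expansion along the added row or column shows that
$$
A_1=\begin{pmatrix}P\\t\end{pmatrix},\qquad A_2=\begin{pmatrix}s&U\end{pmatrix}
$$
are SNS.

Suppose $p\le q$. We claim that $A_1$ has order two or is supported on a brace. Otherwise it has a $p'\times q'$ zero submatrix with $p',q'\ge1$ and $p'+q'=p$. If this avoids row $t$, add the $q$ columns of $U$. If it uses row $t$, replace that row by the $q+1$ lower rows of $A$. Either operation gives a zero submatrix of $A$ whose dimensions sum to $n-1$ and one of whose dimensions is less than $p$, a contradiction. By symmetry, the same claim holds for $A_2$ when $q\le p$.

Thus the smaller of $A_1,A_2$ has a refutation of length $O(n^3\lambda(n))$. Negate columns so that $t$ is the indicator of a set $J$. Fix $k\in J$, and use $x_k$ as the variable of column $s$ in $A_2$.

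If $p\le q$, derive $x_j\vee\bar x_k$ and $\bar x_j\vee x_k$ for each $j\in J\setminus\{k\}$. Lemma 9 applies with $F'=F(A_1)$, because falsifying either clause satisfies both clauses of row $t$. In $O(n^2)$ further steps, replace these variables by $x_k$ in the lower rows. This derives $F(A_2)$.

If $q<p$, derive the two clauses of row $t$. Falsifying either one gives all variables in $J$ the same value. The lower rows of $A$ and the rows of $A_2$ then have the same restricted clauses, so Lemma 9 applies with $F'=F(A_2)$. This derives $F(A_1)$. ∎

*Proof of Theorem 2.* Apply Lemma 3(a) and Lemma 11 alternately. After at most $n$ rounds, the current pattern has order at most two or is supported on a brace, where Lemma 10 applies. The total length is $O(n^5\lambda(n))$. Lemma 8 now gives (a) and (b).

For (c) we use three known simulations. A cutting-planes refutation of polynomial length can be converted to one of polynomial bit-size [22]. Frege systems polynomially simulate cutting planes [23]. Substituting $x_j\oplus x_k$ for $x_{jk}$ then turns the parity definitions into tautologies of constant size, giving a polynomial-size Frege refutation. Finally, a Frege refutation of a CNF of size $S$ yields a depth-$d$ refutation of size $2^{S^{O(1/d)}}$ for each sufficiently large fixed $d$, where $S$ counts the symbols of the refutation [24]. ∎

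## 7. Consequences

The first consequence limits how the satisfiability test of [1] can be implemented.

**Corollary 12 (Resolution-based solvers).** *Suppose a satisfiability algorithm's unsatisfiable runs translate into resolution or PCR refutations with polynomial overhead. Then it needs time $2^{\Omega(\sqrt n)}$ on deficiency-zero formulas with $n$ variables and at most four literals per clause.*

This follows from Theorem 1(a). It covers clause learning with restarts [25], provided no stronger inference or preprocessing is used.

The lower bounds also hold in Seymour's setting of square hypergraphs.

**Corollary 13 (Square hypergraphs).** *The bounds of Theorem 1 hold for the 2-colouring formulas of a family of hypergraphs whose incidence matrices are square and SNS and whose edges have at most four vertices.*

*Proof.* Give each column $c$ of $K_N$ a twin $c'$. Move its negative entries to $c'$, making them positive, and add a row with entries $+1$ at $c$ and $c'$. In a null vector of any realization, $z_{c'}$ is a negative multiple of $z_c$. The original coordinates therefore form a null vector of a member of $\mathcal Q(K_N)$, and all coordinates vanish. So the new $0/1$ pattern is SNS. Substituting $\bar x_c$ for $x_{c'}$ turns its formula into $F(K_N)$ together with tautologies. ∎

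On the positive side, every SNS pattern has a block triangular form with fully indecomposable SNS diagonal blocks. This form, together with the refutations from Theorem 2(b), is a certificate of polynomial size for the answer "SNS". By Lemma 3(a), checking it takes only connectivity tests and integer arithmetic.

## 8. Conclusion

Non-SNS patterns have short numerical witnesses, but ruling such witnesses out can be as hard as proving the pigeonhole principle. On deficiency-zero formulas, resolution and PCR need size $2^{\Theta(\sqrt n)}$ in the worst case, while counting pairwise sign changes gives polynomial-size proofs. Our counting argument uses the parity variables. We do not know whether ordinary cutting planes refutes $F(K_N)$ in polynomial size.
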